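# How Much Is a Stage Worth? Multi-Stage Greedy Beyond the Greedy Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The MULTGREED framework of Wei, Iyer and Bilmes runs the greedy algorithm in $J$ stages, each on a surrogate of the target function. Its analysis treats greedy on the target as the ideal. We ask whether surrogates can do better than the target, and how many stages this takes.

We answer the question for sums of a concave function $g$ of modular functions with small items. For every $g$ of finite slope, the least loss achievable with $J$ separable, data-independent surrogates is $\Theta(\kappa_g(J^{-1/2})/\sqrt J)$, where $\kappa_g$ is a local curvature and the constants are absolute. The loss is thus $\Theta(1/J)$ for the usual smooth functions. It is $\Theta(1/\sqrt J)$ for saturated coverage, where greedy on the target can lose $1/e$. Each stage sees only a random slice of the data. If every stage sees all of it, no deterministic choice of surrogates makes the loss vanish.

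The same surrogates attain the Poisson concavity ratio for concave coverage, up to any fixed $\epsilon$, in nearly linear time. The best previous bound was quadratic.

## 1 Introduction

Summarizing a large data set is often posed as

$$\max_{S\subseteq V,\ |S|\le \ell} f(S), \tag{1}$$

where $f$ is monotone submodular and $n=|V|\ge\ell$. The greedy algorithm achieves the factor $1-1/e$ (Nemhauser et al., 1978). Many objectives used in practice have the form

$$f(S)=\sum_{u\in\mathcal F} a_u\, g(c_u(S)),\qquad c_u(S)=\sum_{v\in S}c_u(v), \tag{2}$$

with $g$ concave and $a_u,c_u(v)\ge0$. Examples are feature based functions and saturated coverage (Lin and Bilmes, 2011), for which $g(x)=\min\{x,1\}$.

On massive data, a single item contributes little to any feature. Greedy does not benefit from this: its ratio on saturated coverage remains $1-1/e$ however small the items are (Barman et al., 2020; Fahrbach et al., 2026).

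Wei et al. (2014) accelerate greedy by dividing it into stages and optimizing a surrogate in each. Their guarantee depends on a *greedy ratio*, and is best when every step agrees with greedy on $f$. But the surrogate of a stage can encode something that $f$ does not, namely how much of the budget remains. This suggests a question: *can surrogates improve on the target, and what is the best ratio that $J$ stages can achieve?*

**Related Work:** Optimizing a modified objective underlies non-oblivious local search (Filmus and Ward, 2014) and distorted greedy (Feldman, 2021; Harshaw et al., 2019). These guarantee $1-1/e$ when the total curvature is one.

For (2) with $0/1$ weights, Barman et al. (2020; 2021) obtain the optimal ratio by rounding a linear program, and Fahrbach et al. (2026) accelerate their algorithm. Chandan et al. (2021) design local utilities with good equilibria. They decompose concave functions into truncated linear ones, as we do in Theorem 5.

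The closest ideas come from online allocation. Devanur et al. (2012) score a decision by its value after a hypothetical random future, in the spirit of Young (1995). Our lookahead surrogates adapt that idea. Agrawal and Devanur (2015) obtain near-optimal concave allocation in random order. Both of these online algorithms change their scoring rule at every step. Feng and Niazadeh (2021) use stage-dependent regularizers for adversarial batches and solve a convex program in each stage. Random slices are familiar from secretary algorithms (Bateni et al., 2013). We know of no earlier bound on how often a greedy algorithm must change its objective.

**Our Contributions:**

- We determine the optimal loss of $J$ stages up to an absolute constant, for every concave $g$ of finite slope (Theorem 1).
- We show that deterministic stages that see the whole ground set retain a constant loss (Theorem 2).
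- For saturated coverage we give a closed-form guarantee. With small items it tends to $0.729$ for two stages and $0.90$ for sixteen (Theorem 4).
- For concave coverage with $\mathrm{nnz}$ nonzero weights, we reduce the time needed to come within a fixed $\epsilon$ of the optimal ratio from $\tilde O(n\cdot\mathrm{nnz})$ to $O(\mathrm{nnz}\log\ell)$ (Theorem 5).

**Outline:** Section 2 sets up the framework and Section 3 states the main result. Section 4 constructs the surrogates, and Section 5 applies them to specific functions. All proofs are in the Appendix.

## 2 Multi-Stage Algorithmic Framework

Primes denote right derivatives. Call $g:[0,\infty)\to[0,\infty)$ *admissible* if it is concave and non-decreasing, with $g(0)=0$ and $0<g'(0)<\infty$. An instance of (2) is *$\delta$-fine* if $c_u(v)\le\delta$ for all $u,v$. Throughout, $T$ is an optimal set of size $\ell$ and $\mathrm{OPT}=f(T)$.

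**Designs:** A *$J$-stage design* consists of positive integers $\ell_1,\dots,\ell_J$ with sum $\ell$, and nonzero, concave, non-decreasing functions $h_1,\dots,h_J$ with $h_j(0)=0$. The surrogate of stage $j$ is

$$f_j(S)=\sum_u a_u\,h_j(c_u(S)).$$

A design may depend on $g,J,\delta,\ell$ and on random bits, but not otherwise on the instance. Some such restriction is needed, since $S\mapsto|S\cap T|$ is a perfect surrogate. The choice $h_j=g$ gives the target, and a linear $h_j$ gives a modular surrogate.

**Slices:** In an *unsliced* design, $V_j=V$ for all $j$. In a *sliced* design, $V_1,\dots,V_J$ is a random partition of $V$, with each item independently placed in $V_j$ with probability $\ell_j/\ell$.

> **Algorithm 1: MULTGREED with a design**
>
> Set $C_0=\emptyset$. For $j=1,\dots,J$:
>
> 1. Set $C_j=C_{j-1}$.
> 2. Repeat $\ell_j$ times, or until $V_j\subseteq C_j$: add to $C_j$ an item $v\in V_j\setminus C_j$ that maximizes $f_j(v\mid C_j)$.
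>
> Output $C_J$.

Ties are broken arbitrarily. With equal stages, a sliced design evaluates at most $n\ell/J$ marginal gains, compared with $n\ell$ for naive greedy. We write $x_{uj}=c_u(C_j)$.

**Progress within a stage:** A step is *$\beta$-approximate* if its gain is at least $\beta$ times the best available gain, as in the APPROXGREED procedure of Wei et al. We take $\beta=1$ unless stated otherwise.

**Lemma 1.** *If the steps of stage $j$ are $\beta$-approximate, then every $T_j\subseteq V_j\setminus C_{j-1}$ with $|T_j|\le\ell_j$ satisfies*

$$f_j(C_j)-f_j(C_{j-1})\ge\beta\sum_{v\in T_j}\sum_u a_u\big[h_j(x_{uj}+c_u(v))-h_j(x_{uj})\big].$$

For a sliced design, we take $T_j$ to be a uniformly random subset of $T\cap V_j$ of size $\min\{\ell_j,|T\cap V_j|\}$. This set carries almost its proportional share of every feature.

**Lemma 2.** *Let $c$ be modular with item weights in $[0,\delta]$, and let $\mu=(\ell_j/\ell)\,c(T)$. For every $m>0$,*

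$$\mathbb E\min\{c(T_j),m\}\ge\Big(1-\tfrac12\sqrt{\delta/m}-\tfrac12\ell_j^{-1/2}\Big)\min\{\mu,m\}.$$

## 3 Analysis

**Loss:** Let $R_g(J,\delta,\ell)$ be the supremum, over all sliced and unsliced $J$-stage designs, of the worst value of $\mathbb E f(C_J)/\mathrm{OPT}$ on $\delta$-fine instances. The *loss of $J$ stages* is

$$L_g(J)=\limsup_{\delta\to0}\ \limsup_{\ell\to\infty}\ \big(1-R_g(J,\delta,\ell)\big).$$

**Local curvature:** Total curvature compares the first marginal gain of an item with its last. The relevant quantity here is how far the slope can drop when a feature grows by a factor $1+w$. For $0<w\le1$, define

$$\kappa_g(w)=\sup_{z>0}\frac{z\,\big[g'(z)-g'((1+w)z)\big]}{g(z)}\in[0,1].$$

**Theorem 1.** *There is an absolute constant $C\le1700$ such that, for every admissible $g$ and every $J\ge1$,*

$$\frac1C\cdot\frac{\kappa_g(J^{-1/2})}{\sqrt J}\ \le\ L_g(J)\ \le\ C\cdot\frac{\kappa_g(J^{-1/2})}{\sqrt J}.$$

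*The lower bound holds for $1-R_g(J,\delta,\ell)$ at every $\delta>0$, once $\ell$ is large enough.*

The scale $J^{-1/2}$ balances two requirements, which are easiest to see when $g$ has a kink. The slope $h_j'$ acts as a price for a feature. It must fall within a short window around the level the feature should have reached by stage $j$, or the feature drifts off schedule. It must also fall gently, or greedy overbuys the feature early in each stage and neglects it later. A window of width $w$ costs about $w$ for the first reason and $1/(Jw)$ for the second.

The upper bound uses slices, and the next result shows why.

**Theorem 2.** *Let $g(x)=\min\{x,1\}$, and let $\ell\ge\max\{45,2/\delta\}$ be a multiple of $3$. Every deterministic unsliced design, with any number of stages, has ratio at most $39/40$ on some $\delta$-fine instance.*

An unsliced run can exhaust a scarce kind of item early. The surrogate then sees a feature that is ahead of schedule, and cannot tell that its supply is gone. Slicing spreads scarce items across the stages.

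## 4 Surrogate Functions

Both constructions use the following identity, in which $f_{J+1}=f$:

$$f(C_J)=\sum_{j=1}^J\big[f_{j+1}(C_j)-f_j(C_j)\big]+\sum_{j=1}^J\big[f_j(C_j)-f_j(C_{j-1})\big]. \tag{3}$$

Lemma 1 bounds the second sum, but gives little for features whose price has fallen. We choose the surrogates so that the first sum compensates for those features.

**Lookahead surrogates:** Consider the target $\min\{x,r\}$ for an integer $r\ge1$. Let $Z_k$ be a sum of $k$ independent geometric variables on $\{0,1,\dots\}$, each with mean $r/J$. For $1\le j\le J+1$, define

$$G_j(x)=\mathbb E\min\{x+Z_{J-j+1},\,r\},\qquad h^r_j(x)=G_j(x)-G_j(0),$$

and let $P^r_j(x)=h^r_j(x+1)-h^r_j(x)$. Each $h_j^r$ is concave and non-decreasing with slope at most one, and $h^r_{J+1}(x)=\min\{x,r\}$. Put

$$\rho(J,r)=1-\binom{J+r}{J}\frac{J^J\,r^r}{(J+r)^{J+r}}.$$

**Lemma 3.** *For $j\le J$, $x,o\ge0$ and $\beta\in(0,1]$,*

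$$h^r_{j+1}(x)-h^r_j(x)+\beta\, o\,P^r_j(x)\ge\beta\,P^r_j(0)\min\{o,r/J\}.$$

*Moreover,*

$$\frac1J\sum_{j=1}^JP^r_j(0)=\rho(J,r)\ge1-\sqrt{\frac{1}{2\pi}\Big(\frac1J+\frac1r\Big)}.$$

**Dilation surrogates:** For general $g$, we extrapolate the current level of a feature by a random factor. Set

$$t_j=\frac{(j+3)(j+4)}{(J+3)(J+4)},\qquad \lambda_j=t_j-t_{j-1},\qquad \theta_j=\frac{\lambda_j}{t_j}=\frac2{j+4}.$$

With $U_1,\dots,U_J$ independent and uniform on $(0,1)$, define

$$H_j(x)=t_{j-1}\,\mathbb E\,g\Big(x\prod_{i=j}^JU_i^{-\theta_i}\Big),\qquad h_j(x)=\int_0^xH_j'\big((y-\delta)_+\big)\,dy. \tag{4}$$

In particular $H_{J+1}=g$. The design is sliced, and $\ell_j$ is $\ell\lambda_j/(1-t_0)$ rounded up or down, so early stages are short. This design loses no more than a small random rescaling of the optimum would.

**Theorem 3.** *For each $J$ there is a random variable $M\ge0$, with $\mathbb EM=1$ and $\operatorname{Var}M\le40/J$, such that the following holds. For every admissible $g$ and $\epsilon>0$, if $\delta$ is small enough and $\ell$ is large enough, then on every $\delta$-fine instance the design (4) satisfies*

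$$\mathbb Ef(C_J)\ge(1-\epsilon)\sum_ua_u\,\mathbb E\,g\big(M\,c_u(T)\big).$$

Local curvature controls the cost of this rescaling.

**Lemma 4.** *Let $g$ be admissible, $z>0$ and $0<w\le1$.*

*(a) $1-zg'(z)/g(z)\le10\,\kappa_g(w)/w$.*

*(b) If $M\ge0$, $\mathbb EM=1$ and $\operatorname{Var}M\le40w^2$, then $\mathbb E\,g(Mz)\ge\big(1-1700\,w\,\kappa_g(w)\big)\,g(z)$.*

## 5 Instantiations with Real World Submodular Functions

**Saturated coverage function:** The function

$$f_{\rm sat}(S)=\sum_{u\in V}\min\Big\{\sum_{v\in S}w_{u,v},\ \xi\sum_{v\in V}w_{u,v}\Big\}$$

has the form (2) with $g(x)=\min\{x,1\}$. If all similarities are within a factor $\gamma$ of one another, it is $\gamma/(\xi n)$-fine. Since $\kappa_g\equiv1$, Theorem 1 gives $L_g(J)=\Theta(1/\sqrt J)$. The lookahead surrogates give an explicit bound.

**Theorem 4.** *Let $g(x)=\min\{x,1\}$, let $r\le\ell$ be a positive integer, and let $J$ divide $\ell$. Use equal stages, the surrogates $h_j(x)=h_j^r(rx)/r$, and $\beta$-approximate steps. On every $1/r$-fine instance, the sliced design satisfies*

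$$\mathbb Ef(C_J)\ge\beta\,\rho(J,r)\big(1-\sqrt{J/r}\big)\,\mathrm{OPT}.$$

*If every item occurs in at least $\ell$ identical copies, the unsliced design satisfies $f(C_J)\ge\beta\,\rho(J,r)\,\mathrm{OPT}$.*

The case $r>\ell$ is trivial, because $f$ is then modular on feasible sets. As $r\to\infty$ with $\beta=1$, both bounds tend to $1-J^Je^{-J}/J!$.

The formula $\rho(J,r)$ is symmetric in the number of stages and the fineness of the items, and it connects two known constants. At $J=1$ it equals the online $b$-matching ratio $1-(1+1/r)^{-r}$ (Kalyanasundaram and Pruhs, 2000). As $J\to\infty$ it tends to $1-r^re^{-r}/r!$, the ratio of Devanur et al. (2012) and Barman et al. (2020).

**Feature based submodular function:** The smoothness of $g$ determines how many stages are needed.

**Corollary 1.** *Let $g$ be admissible and not linear. With constants depending on $g$:*

*(a) $L_g(J)=\Omega(1/J)$.*

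*(b) If $g$ is twice differentiable and $x^2|g''(x)|/g(x)$ is bounded, then $L_g(J)=\Theta(1/J)$. This includes $\log(1+x)$, $1-e^{-x}$, and $(1+x)^a-1$ for $0<a<1$.*

*(c) If $g$ is not differentiable at some positive point, then $L_g(J)=\Theta(1/\sqrt J)$.*

**Concave coverage function:** We now drop the assumption that items are small. Let $c_u(v)\in\{0,1\}$, with $\mathrm{nnz}\ge n$ nonzero weights. Let $g=\varphi$ be concave and non-decreasing on the integers, with $\varphi(0)=0$ and $\varphi(1)=1$. This includes the powers $x^a$ used by Wei et al.

Barman et al. (2021) achieve the *Poisson concavity ratio*

$$\alpha_\varphi=\inf_{k\ge1}\frac{\mathbb E\,\varphi(\mathrm{Poi}(k))}{\varphi(k)}$$

in polynomial time, and prove that any constant improvement is NP-hard when $\varphi$ is sublinear. Fahrbach et al. (2026) achieve $\alpha_\varphi-\epsilon$ in time $O((\mathrm{nnz}+n\log n)\,n\sqrt{\log n}/\epsilon)$. We remove the factor $n$, at the cost of a worse dependence on $\epsilon$.

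**Theorem 5.** *For every such $\varphi$ and every $\epsilon\in(0,1/2)$, a feasible set with $\mathbb Ef(S)\ge(\alpha_\varphi-\epsilon)\,\mathrm{OPT}$ can be computed in*

$$O\big(\mathrm{nnz}\cdot\epsilon^{-3}\log(\ell/\epsilon)+\ell\,\epsilon^{-5}\big)$$

*arithmetic operations.*

The algorithm runs $O(\epsilon^{-2})$ greedy stages, each choosing $\ell$ items from a fresh copy of $V$. It then merges the resulting sets at random.

## 6 Discussion

For sums of concave functions of modular functions, stages improve accuracy as well as speed, and local curvature determines by how much. The constants in Theorem 1 are not optimized, and the sharp constant is open even for saturated coverage. The lower bound concerns separable surrogates fixed in advance, so it does not cover surrogates learned from earlier stages. We also do not know whether the sampling term $\sqrt{J/r}$ in Theorem 4 can be reduced to $O(1/\sqrt r)$. We have not evaluated the designs empirically.

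## Appendix

### Proof of Lemma 1

Assign the items of $T_j$ to distinct steps of the stage, giving each selected item the step at which it was selected. This is possible because the stage either makes $\ell_j$ steps or selects all of $T_j$.

Each $v\in T_j$ is available at its assigned step, so that step gains at least $\beta$ times the current gain of $v$. At that time feature $u$ has level at most $x_{uj}$. By concavity, the current gain of $v$ is therefore at least $\sum_ua_u[h_j(x_{uj}+c_u(v))-h_j(x_{uj})]$. All other steps have non-negative gain. ∎

### Proof of Lemma 2

By scaling $c$ down, we may assume $\mu\le m$. We may also assume $\delta\le4m$, since otherwise the claim is trivial.

The variable $Y=c(T\cap V_j)$ has mean $\mu$ and variance at most $\delta\mu$. With $d=m-\mu$, the argument of Scarf (1958) gives

$$\mathbb E(Y-m)_+=\tfrac12\big(\mathbb E|Y-m|-d\big)\le\tfrac12\big(\sqrt{\delta\mu+d^2}-d\big)\le\tfrac12\,\mu\sqrt{\delta/m}.$$

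After squaring, the last inequality reduces to $\mu d\,\delta/m\le2\mu d\sqrt{\delta/m}$, which holds because $\delta\le4m$.

The size $|T\cap V_j|$ has mean $\ell_j$ and variance at most $\ell_j$, so its expected excess over $\ell_j$ is at most $\sqrt{\ell_j}/2$. By symmetry, each item of $T$ lies in $D=(T\cap V_j)\setminus T_j$ with probability at most $\sqrt{\ell_j}/(2\ell)$. Hence $\mathbb E\,c(D)\le\mu/(2\sqrt{\ell_j})$.

The claim now follows from $\min\{c(T_j),m\}\ge Y-(Y-m)_+-c(D)$. ∎

### Proof of Theorem 1

Put $w=J^{-1/2}$ and $\kappa=\kappa_g(w)$. The upper bound follows from Theorem 3 and Lemma 4(b), which are proved below.

For the lower bound, assume $\kappa>0$. Choose $z>0$ such that

$$\Delta:=g'(z)-g'((1+w)z)\ge\frac{\kappa\, g(z)}{2z}.$$

Let $Q=[g'((1+w)z),\,g'(z)]$, and let $\ell\ge\max\{24J,\,4z/\delta\}$.

*The instances.* We build one instance for each interval $I=[p-\eta,p+\eta]\subseteq Q$. The function $g(x)-px$ has a maximizer $y\in[z,(1+w)z]$. Put $s=y/\ell$. There is one shared feature, with coefficient $1$, and there are many items of each of three types:

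| Type | Weight on the shared feature | Private value |
|---|---|---|
| 0 | $0$ | $2ps$ |
| 1 | $s$ | $(p+\eta)s$ |
| 2 | $2s$ | $0$ |

A private value $\pi$ is realized by a feature belonging to that item alone, with weight $\delta$ and coefficient $\pi/g(\delta)$. The instance is $\delta$-fine because $2s\le4z/\ell\le\delta$.

Consider a set of $\ell$ items with shared level $x$, of which $n_1$ have type 1. Its value is

$$g(x)+p(2y-x)+\eta sn_1\le g(y)+py+\eta y\,n_1/\ell,$$

with equality when $n_1=\ell$. Both $g(y)/y$ and $p+\eta$ are at most $g(z)/z$, so

$$\mathrm{OPT}=g(y)+(p+\eta)y\le2y\,g(z)/z.$$

The relative loss $1-f/\mathrm{OPT}$ of the set is therefore at least

$$\Big(1-\frac{n_1}{\ell}\Big)\frac{\eta\,\kappa}{4\Delta}. \tag{5}$$

We use two *wide* intervals, the top third $I^+$ and the bottom third $I^-$ of $Q$. We also use $N=\lceil16/w\rceil\le17/w$ disjoint *narrow* intervals of length $\Delta/(4N)$, all inside the open middle third of $Q$.

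*When greedy chooses type 1.* Fix a deterministic design and one run on each of these $N+2$ instances. Assume for now that all three types are available at every step.

Rescaling $h_j$ does not affect the runs, so assume $h_j(\delta)=g(\delta)$. Each surrogate then counts private values exactly. Suppose a run chooses type 1 in stage $j$ at shared level $x$. Comparison with types 0 and 2 gives

$$h_j(x+s)-h_j(x)\ge(p-\eta)s,\qquad h_j(x+2s)-h_j(x+s)\le(p+\eta)s.$$

By concavity,

$$h_j'(x)\ge\min I,\qquad h_j'(x+2s)\le\max I. \tag{6}$$

*The wide runs confine the price drop to a short window.* If a wide run has $1-n_1/\ell>w/8$, then by (5) it loses at least $\kappa w/192$. Suppose that neither does.

Call a step *good* if both wide runs choose type 1 at that step. Call a stage good if it contains a good step. At most $\ell/4$ steps lie outside good stages.

Let $i$ be a good step in stage $j$. Let $x^\pm$ be the shared levels of the wide runs just before it, and let $s^\pm$ be their values of $s$. Then

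$$|x^\pm-(i-1)s^\pm|\le wz/4,\qquad (i-1)|s^+-s^-|\le wz,\qquad 2s^-\le wz/2.$$

Let $B_j$ be the set of $x$ for which $h_j'(x)$ lies in the open middle third of $Q$. By (6) and the monotonicity of $h_j'$, we have $B_j\subseteq(x^+,\,x^-+2s^-)$. Thus $B_j$ has length at most $2wz$.

*The narrow runs must share that window.* Suppose that, in a good stage $j$, the run for a narrow interval $I$ chooses type 1 at levels $x_1<\dots<x_k$. Consecutive levels differ by at least $s\ge z/\ell$. If $k\ge3$, then (6) shows that $h_j'\in I$ on $[x_1+2s,\,x_k]$, an interval of length at least $(k-3)z/\ell$.

For different $I$, these intervals are disjoint subsets of $B_j$. So the narrow runs together choose type 1 at most $2w\ell+3N$ times in stage $j$. Their average value of $n_1$ is then at most

$$J\Big(\frac{2w\ell}N+3\Big)+\frac\ell4\le\frac\ell8+\frac\ell8+\frac\ell4=\frac\ell2.$$

By (5), their average loss is at least $\kappa/(64N)\ge\kappa w/1088$.

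*Averaging.* Give each wide instance probability $1/8$, and spread probability $3/4$ evenly over the narrow instances. In both cases above, the average loss is at least $\kappa w/1536$. This distribution does not depend on the design, so the bound also holds for randomized designs.

Finally, take so many items that, with probability at least $0.99$, every slice in every instance contains $\ell$ items of each type. One number of items works for all designs, because $\ell_j/\ell\ge1/\ell$. Some instance then has expected loss at least $0.99\,\kappa w/1536\ge\kappa w/1700$. ∎

### Proof of Theorem 2

Measure weights and values in units of $1/\ell$, so that the shared feature contributes $\min\{x,\ell\}$. Write $(c,\pi)$ for an item with shared weight $c$ and private value $\pi$. Realize private values and normalize the surrogates as in the preceding proof. Let $h_{(i)}$ be the surrogate used at step $i$, in these units.

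The first instance has $\ell$ copies each of $(1,\frac13)$ and $(2,0)$. Its optimum is $4\ell/3$. Suppose the run takes $k$ items $(2,0)$. Its relative loss is then at least $k/(4\ell)$, so we are done unless $k<\ell/10$.

At any other step $i$, the run prefers $(1,\frac13)$ at some level $x\le i-1+k$. Thus $h_{(i)}(x+2)-h_{(i)}(x+1)\le\frac13$, and so

$$h_{(i)}'\le\tfrac13\quad\text{on }[i+k+1,\infty). \tag{7}$$

The second instance has $\ell/3$ copies of $(2,\frac13)$ and $\ell$ copies each of $(\frac12,0)$ and $(0,\frac14)$. Using only the first two kinds gives value $10\ell/9$.

The first kind strictly dominates the others, so the run takes all of it first and reaches level $2\ell/3$. Inequality (7) applies at all but $k$ of the steps with $\ell/3<i\le2\ell/3-k-1$. At those steps $(\frac12,0)$ gains at most $\frac16$, and the run takes $(0,\frac14)$.

Since $\ell\ge45$, the run therefore takes $d\ge\ell/3-2k-1\ge\ell/9$ items $(0,\frac14)$. Its value is $10\ell/9-d/4\le\frac{39}{40}\cdot\frac{10\ell}9$. ∎

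### Proof of Lemma 3

Put $m=r/J$ and omit the superscript $r$. A geometric variable with mean $m$ is zero with probability $1/(1+m)$. Otherwise it is distributed as one plus a copy of itself. Hence

$$(1+m)\,G_j(x)=G_{j+1}(x)+m\,G_j(x+1), \tag{8}$$

which says that $G_j-G_{j+1}=mP_j$. It follows that

$$h_{j+1}(x)-h_j(x)=m\big(P_j(0)-P_j(x)\big).$$

The first claim holds because $0\le P_j(x)\le P_j(0)$, and because both $m$ and $\beta o$ are at least $\beta\min\{o,m\}$.

Summing the identities $G_j(0)-G_{j+1}(0)=mP_j(0)$ gives

$$m\sum_jP_j(0)=G_1(0)=r-\mathbb E(r-Z_J)_+.$$

With $p=J/(J+r)$ and $q=1-p$, the law of $Z_J$ is $\pi_k=\binom{k+J-1}kp^Jq^k$. It satisfies $(k+1)\pi_{k+1}-k\pi_k=p(r-k)\pi_k$. Summing over $0\le k<r$ yields

$$\frac{\mathbb E(r-Z_J)_+}r=\frac{\pi_r}p=\binom{J+r}Jp^Jq^r=1-\rho(J,r).$$

The final inequality is Stirling's bound, using that $k!/(\sqrt{2\pi k}\,(k/e)^k)$ decreases to $1$. ∎

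### Proof of Theorem 3

*The variable $M$.* Put

$$M_j=t_{j-1}\prod_{i\ge j}U_i^{-\theta_i}=\prod_{i\ge j}(1-\theta_i)U_i^{-\theta_i}.$$

Then $\mathbb EM_j=1$, and

$$\mathbb EM_j^2=\prod_{i=j}^J\frac{(1-\theta_i)^2}{1-2\theta_i}=\prod_{i=j}^J\frac{(i+2)^2}{i(i+4)}\le\frac{(j+2)(j+3)}{j(j+1)}.$$

With $A=(J+3)(J+4)$, we have $\lambda_j=2(j+3)/A$. Therefore

$$\lambda_j\operatorname{Var}M_j\le\frac{2(j+3)(4j+6)}{A\,j(j+1)}\le\frac{40}A.$$

Let $M$ equal $0$ with probability $t_0$, and $M_j/(1-t_0)$ with probability $\lambda_j$ for each $j$. Then $\mathbb EM=1$. Since $1-t_0=J(J+7)/A$,

$$\operatorname{Var}M\le\frac{t_0}{1-t_0}+\frac{40J}{A(1-t_0)^2}=\frac{12(J+7)+40A}{J(J+7)^2}\le\frac{40}J.$$

*Passing from one surrogate to the next.* Each $H_j$ is concave and non-decreasing. Monotone convergence gives $H_j'(0)=g'(0)$. Jensen's inequality and concavity give $H_j(x)\le t_{j-1}\,g(x/t_{j-1})\le g(x)$.

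Write $\theta=\theta_j$. For $x>0$,

$$H_j(x)=(1-\theta)\,\mathbb EH_{j+1}(xU_j^{-\theta})=\frac{1-\theta}\theta\,x^{1/\theta}\int_x^\infty H_{j+1}(y)\,y^{-1-1/\theta}\,dy.$$

Differentiating gives $H_j(x)-\theta xH_j'(x)=(1-\theta)H_{j+1}(x)$, which also holds at $x=0$.

Put $b_j=\theta/(1-\theta)=\lambda_j/t_{j-1}$, and define

$$K_j(o)=b_jH_j(o/b_j)=\lambda_j\,\mathbb E\,g(oM_j/\lambda_j).$$

For all $x,o\ge0$, the tangent inequality for $H_j$ yields

$$H_{j+1}(x)-H_j(x)+oH_j'(x)=b_j\Big[H_j(x)+\Big(\frac o{b_j}-x\Big)H_j'(x)\Big]\ge K_j(o). \tag{9}$$

*Summing over stages.* Fix $\zeta>0$. Choose $x_0>0$ such that $g'(0)x\le(1+\zeta)H_j(x)$ for all $j$ and all $x\le x_0$. By (4),

$$H_j(x)\le h_j(x)\le\min\{g'(0)x,\ H_j(x)+\delta g'(0)\}.$$

Use the first upper bound for $x\le x_0$ and the second for $x>x_0$. For small enough $\delta$, this gives $0\le h_j-H_j\le\zeta g$ everywhere.

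Also, $h_j(x+c)-h_j(x)\ge cH_j'(x)$ for $0\le c\le\delta$. Lemma 1 therefore gives

$$\sum_ua_u\big[H_j(x_{uj})-H_j(x_{u,j-1})\big]\ge\sum_ua_u\,c_u(T_j)\,H_j'(x_{uj})-\zeta f(C_J).$$

Apply (3) with $H_j$ in place of $h_j$, and then use (9). For every outcome of the slices,

$$(1+J\zeta)f(C_J)\ge\sum_j\sum_ua_u\,K_j(c_u(T_j)). \tag{10}$$

*Taking expectations.* Fix $u$ and $j$. Let $\mu=(\ell_j/\ell)\,c_u(T)$ and $m=\max\{\mu,\,b_jx_0\}$. Concavity and monotonicity give $K_j(o)\ge\frac{K_j(m)}m\min\{o,m\}$. The choice of $x_0$ gives $\frac{K_j(m)}m\,\mu\ge K_j(\mu)/(1+\zeta)$.

By Lemma 2, for small $\delta$ and large $\ell$,

$$\mathbb EK_j(c_u(T_j))\ge\frac{1-\zeta}{1+\zeta}\,K_j(\mu)\ge\frac{(1-\zeta)^2}{1+\zeta}\,\lambda_j\,\mathbb E\,g\Big(\frac{M_j\,c_u(T)}{1-t_0}\Big).$$

The last step uses $\ell_j/\ell\ge(1-\zeta)\lambda_j/(1-t_0)$. Since $m\ge b_jx_0$, the requirements on $\delta$ and $\ell$ do not depend on the instance. Substituting into (10) and taking $\zeta$ small proves the theorem. ∎

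### Proof of Lemma 4

Write $\kappa=\kappa_g(w)$ and $\sigma(z)=1-zg'(z)/g(z)\in[0,1]$.

(a) We may assume $10\kappa/w<1$. Suppose that $\sigma\le\frac12$ on $(0,z)$, and put $z_k=z(1+w)^{-k}$. Integrating $(\log g)'(y)\ge1/(2y)$ gives $g(z_k)\le(1+w)^{-k/2}g(z)$. Therefore

$$\begin{aligned}
\sigma(z)g(z)&=\int_0^z\big(g'(y)-g'(z)\big)\,dy\le\sum_{k\ge1}z_{k-1}\big(g'(z_k)-g'(z_{k-1})\big)\\
&\le(1+w)\,\kappa\sum_{k\ge1}g(z_k)\le\frac{(1+w)\,\kappa}{\sqrt{1+w}-1}\,g(z)\le\frac{5\kappa}w\,g(z).
\end{aligned}$$

The function $\sigma$ is right-continuous and tends to $0$ at $0$. If $z^*=\inf\{z:\sigma(z)>\frac12\}$ were finite, it would be positive and would satisfy $\frac12\le\sigma(z^*)\le5\kappa/w<\frac12$. This is impossible, so the displayed bound holds for every $z$.

(b) Let $D(M)=g(z)+(M-1)zg'(z)-g(Mz)$, so that $\mathbb ED(M)=g(z)-\mathbb Eg(Mz)$.

For $0<y<\bar y$, at most $\lceil(\bar y-y)/(wy)\rceil$ multiplications by $1+w$ take $y$ to $\bar y$ or beyond. Since $g(x)/x$ is non-increasing,

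$$g'(y)-g'(\bar y)\le\kappa\,\frac{g(y)}y\Big(1+\frac{\bar y-y}{wy}\Big).$$

For $M\ge\frac12$, apply this with $\{y,\bar y\}=\{z,Mz\}$. Then $z/2\le y\le z$, and

$$D(M)\le(\bar y-y)\big(g'(y)-g'(\bar y)\big)\le\kappa\, g(z)\Big(2|M-1|+\frac{4(M-1)^2}w\Big).$$

For $M<\frac12$, note that $D$ is non-increasing on $[0,1]$. Part (a) then gives

$$D(M)\le D(0)=\sigma(z)g(z)\le40\,\kappa\, g(z)\,(M-1)^2/w.$$

Combining the two cases, $\mathbb ED(M)\le(2\sqrt{40}+1600)\,w\kappa\,g(z)\le1700\,w\kappa\,g(z)$. ∎

### Proof of Theorem 4

Rescale so that the target is $\min\{x,r\}$ and all item weights are at most $1$. Concavity gives $h^r_j(x+c)-h^r_j(x)\ge cP^r_j(x)$ for $0\le c\le1$. By (3), Lemma 1 and Lemma 3,

$$f(C_J)\ge\beta\sum_jP^r_j(0)\sum_ua_u\min\{c_u(T_j),\,r/J\}. \tag{11}$$

Apply Lemma 2 with $\delta=1$, $m=r/J$ and $\ell_j=\ell/J\ge r/J$. Each minimum in (11) has expectation at least $(1-\sqrt{J/r})\min\{c_u(T),r\}/J$. Since $\sum_jP_j^r(0)=J\rho(J,r)$, the first claim follows.

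For the second claim, each $v\in T$ has at least $\ell/J$ unselected copies when a stage begins. Apply Lemma 1 to $\ell/J$ such copies and average over $v\in T$. This gives (11) with $c_u(T)/J$ in place of $c_u(T_j)$. ∎

### Proof of Corollary 1

By Theorem 1, it suffices to estimate $\kappa_g$.

(a) A non-linear $g$ has $zg'(z)<g(z)$ for some $z$. Lemma 4(a) then gives $\kappa_g(w)=\Omega(w)$.

(b) If $x^2|g''(x)|\le\Lambda g(x)$, then

$$g'(z)-g'((1+w)z)\le\Lambda\,\frac{g(z)}z\int_z^{(1+w)z}\frac{dx}x\le\Lambda w\,\frac{g(z)}z.$$

Hence $\kappa_g(w)\le\Lambda w$. The three examples satisfy the hypothesis with $\Lambda=1$.

(c) Letting $z$ increase to a point where $g'$ jumps bounds $\kappa_g(w)$ below by a positive constant independent of $w$. Also $\kappa_g\le1$. ∎

### Proof of Theorem 5

Extend $\varphi$ linearly between integers. For $y\in[0,1]^V$, write $c_u(y)=\sum_vy_vc_u(v)$. Let $F(y)$ be the expected value of $f$ when each $v$ is included independently with probability $y_v$. We use two known facts.

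1. If $\sum_vy_v=\ell$, then $F(y)\ge\alpha_\varphi\sum_ua_u\varphi(c_u(y))$ (Barman et al., 2021, Theorem 2).
2. If $y$ is the average of the indicator vectors of $J$ given sets of size $\ell$, then swap rounding returns a set $S$ of size $\ell$ with $\mathbb Ef(S)\ge F(y)$ (Chekuri et al., 2010). It performs $J-1$ merges, each taking $O(n)$ time under a cardinality constraint.

*The surrogates.* On $[0,\ell]$, write $\varphi(x)=\sum_{k=1}^\ell\nu_k\min\{x,k\}$, where $\nu_k\ge0$ and $\sum_k\nu_k=1$. Let $J=\lceil\epsilon^{-2}\rceil$ and

$$r_k=\big\lceil J(1+\epsilon)^{\lfloor\log_{1+\epsilon}k\rfloor}\big\rceil.$$

Then $\max\{J,\,Jk/(1+\epsilon)\}\le r_k\le Jk$. Set $h_j=\sum_k\nu_kh_j^{r_k}$.

Run Algorithm 1 with disjoint copies $V_1,\dots,V_J$ of $V$, choosing $\ell$ items in each stage. Let $y$ be the average of the indicator vectors of the $J$ chosen sets, so that $x_{uJ}=Jc_u(y)$.

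*Running a stage.* Let $d=\max_vf(\{v\})\le\mathrm{OPT}$. Every surrogate gain is at most $d$. Following Badanidiyuru and Vondrák (2014), scan $V_j$ once for each threshold $d,\ (1-\epsilon)d,\ (1-\epsilon)^2d,\dots$, ending with the first threshold below $\epsilon d/\ell$. While the stage has room, add each item whose gain meets the current threshold. Fill any remaining places arbitrarily.

Every step gains at least $1-\epsilon$ times the best available gain, minus $\epsilon d/\ell$. So the proof of Lemma 1 applies with $\beta=1-\epsilon$ and an additive loss of at most $\epsilon d$ per stage.

*The ratio.* Let $T_j$ be the copy of $T$ in $V_j$. Apply (3) to the target $\sum_k\nu_k\min\{x,r_k\}$, and use Lemma 3 for each $k$. This gives

$$\begin{aligned}
\sum_ua_u\varphi(c_u(y))&\ge\frac1J\sum_{u,k}a_u\nu_k\min\{x_{uJ},r_k\}\\
&\ge(1-\epsilon)\sum_{u,k}a_u\nu_k\,\rho(J,r_k)\min\{c_u(T),r_k/J\}-\epsilon d\\
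&\ge(1-4\epsilon)\,\mathrm{OPT}.
\end{aligned}$$

The last step uses $\rho(J,r_k)\ge1-1/\sqrt{\pi J}\ge1-\epsilon$ and $r_k/J\ge k/(1+\epsilon)$. Facts 1 and 2 now give the claimed ratio, after replacing $\epsilon$ by $\epsilon/4$.

*The running time.* There are $J$ stages of $O(\epsilon^{-1}\log(\ell/\epsilon))$ scans each. A scan costs $O(\mathrm{nnz})$ once the increments of the $h_j$ are tabulated.

For each distinct value $r$ among the $r_k$, recurrence (8) with $G_j(r)=r$ computes all the $P_j^r$ on the integers in $O(Jr)$ operations. These increments vanish for $x\ge r$. The distinct values of $r$ sum to $O(J\ell/\epsilon)$, so building and combining the tables takes $O(J^2\ell/\epsilon)=O(\ell\epsilon^{-5})$ operations. Rounding takes a further $O(Jn)$. ∎
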